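\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SAMP}{\mathrm{SAMP}}
\newcommand{\MQ}{\mathrm{MQ}}
\newcommand{\reldist}{\mathsf{rel\text{-}dist}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
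\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Fully tolerant relative-error testing of Gaussian halfspaces\\ with $\poly(1/\eps)$ oracle calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In relative-error property testing, distances from a function $f:\R^n\to\{0,1\}$ are measured in units of its volume $p$, and the tester may both query $f$ and sample from $f^{-1}(1)$. Chen, De, Huang, Nadimpalli, Servedio and Yang recently gave non-tolerant testers for halfspaces under the standard Gaussian in this model. Their cost is polylogarithmic in $1/p$ when an accurate estimate of $p$ is supplied, and grows like $\sqrt n$ when it is not.

We show that under any nondegenerate Gaussian, the relative distance from $f$ to the class of halfspaces can be \emph{estimated} to within $\pm\eps$ using $\poly(1/\eps)$ samples and adaptive queries. The bound depends on neither $n$ nor $p$, and the algorithm is not told $p$ or the mean and covariance of the Gaussian. This is a bound on oracle calls: its exponent is large, and the running time is exponential in $\poly(1/\eps)$. The proof uses a Kac-type particle system, Brascamp--Lieb inequalities, and a finite de Finetti theorem.
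\end{abstract}

\section{Introduction}

The relative-error model of \cite{CDHLNSY25} is designed for functions with very few satisfying assignments. Let $\gamma$ be a Gaussian distribution on $\R^n$, and let $f:\R^n\to\{0,1\}$ have volume $p:=\gamma(f^{-1}(1))>0$. An algorithm has a black-box oracle $\MQ(f)$, and an oracle $\SAMP(f)$ that draws from $\gamma$ conditioned on $f=1$. The quantity of interest is
\[
\reldist(f,\mathrm{LTF}):=\inf_{H}\ \frac{\gamma(f^{-1}(1)\,\triangle\,H)}{p},
\]
where $H$ ranges over halfspaces, including $\emptyset$ and $\R^n$. It lies in $[0,1]$. A tester must distinguish halfspaces from functions at relative distance at least $\eps$. A \emph{tolerant} tester \cite{PRR06} must also accept functions that are merely close to a halfspace. It is \emph{fully} tolerant if the two thresholds can be arbitrary.

\head{Halfspaces in the standard model.} When distances are not divided by $p$, Gaussian halfspaces can be tested with $\poly(1/\eps)$ queries \cite{MORS10,MN15}. De, Mossel and Neeman \cite{DMN21} gave dimension-free fully tolerant testers for low-dimensional classes, which include halfspaces. To yield relative error $\eps$, such an algorithm must be run at accuracy about $\eps p$, which is prohibitive for sparse $f$.

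\head{Halfspaces in the relative-error model.} Over $\{0,1\}^n$, relative-error testing needs $\tilde\Omega(\log n)$ calls \cite{CDHNSY26a}. The closest work to ours is \cite{CDHNSY26b}, which gives three testers for $\gamma=N(0,I_n)$. Given an accurate estimate of $p$, the first makes $O(\eps^{-14}\log^{13}(1/p))$ calls, and the second uses only samples, about $\sqrt n$ of them. Given just a lower bound $p_{\min}$ on $p$, the third makes $O(\sqrt{n\log(1/p_{\min})}/\eps^2+\log^6(1/p_{\min})/\eps^{12})$ calls.

All three check whether $f$ nearly attains equality in an inequality for which halfspaces are extremal. The deficit in such an inequality does not determine the distance to halfspaces, so this approach does not give full tolerance.

\subsection{Our contribution: Estimating the relative distance to halfspaces}

\begin{theorem}[Distance estimation for unknown $p$ and unknown $\gamma$]\label{thm:main}
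There is an algorithm with the following property. Let $\gamma$ be any nondegenerate Gaussian on $\R^n$ and let $f:\R^n\to\{0,1\}$ be measurable with positive volume. Given only $\eps$, $\SAMP(f)$ and $\MQ(f)$, the algorithm makes $\poly(1/\eps)$ calls, and with probability at least $0.9$ it outputs a number within $\pm\eps$ of $\reldist(f,\mathrm{LTF})$.
\end{theorem}

\begin{corollary}[Fully tolerant testing]
In the same setting, for all $0\le\eps_1<\eps_2\le1$, $\poly(1/(\eps_2-\eps_1))$ calls suffice to distinguish $\reldist(f,\mathrm{LTF})\le\eps_1$ from $\reldist(f,\mathrm{LTF})\ge\eps_2$.
\end{corollary}

The case $\eps_1=0$ already removes $n$ and $p$ from the first and third bounds of \cite{CDHNSY26b}, together with the need for any information about $p$. The main point is the range $\eps_1>0$, where most of $f^{-1}(1)$ may be adversarial noise. We know of no earlier fully tolerant tester for this problem whose cost is independent of $n$ and subpolynomial in $1/p$.

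\begin{remark}
Queries are adaptive and are made at exact real points. We have not computed the exponent of $1/\eps$, which is far larger than $14$, so the testers of \cite{CDHNSY26b} remain cheaper for non-tolerant testing when $p$ is moderate. One step of our algorithm searches a grid of size $\exp(\poly(1/\eps))$. Some queries are unavoidable: with samples alone and unknown $p$, even testing takes $\Omega(n)$ calls \cite{CDHNSY26b}.
\end{remark}

\section{Technical overview}

Write $A=f^{-1}(1)$. Our basic move applies to a tuple of points an orthogonal matrix that fixes the all-ones vector. This move preserves every Gaussian product measure. It also keeps points that are near a far-away hyperplane near that hyperplane, whatever its distance from the origin. That is why $p$ never appears.

\subsection{Finding a slab}
Suppose a halfspace $H$ is correlated with $f$. We look for an affine function $\ell$ such that $H$ lies almost entirely in a slab $\{|\ell|\le B\}$ of volume $\poly(1/\eps)\cdot p$. A single rotation with two fixed samples filters out the parts of $A$ that are far from $\partial H$. Gaussian integration by parts then expresses a suitable $\ell$ as an average of gradients of a smoothed indicator function. We cannot sample from the measure in that average, but signed weights correct our samples to sufficient order. The result is a function $b$ that approximates $\ell$ with probability $1/\poly(1/\eps)$.

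\subsection{Filling the slab, and certifying the result}
We next sample from $\gamma$ reweighted by a Gaussian function of $b$. We keep a population of points, and alternate between rotating it at random and replacing its points in the filtered set by fresh samples. If the points end up nearly independent, then rotation invariance forces their law to be nearly Gaussian, and the replacement step identifies which Gaussian it is. What remains is a standard-model estimation problem.

The difficulty is to certify near-independence for an arbitrary $f$. The key fact, Lemma~\ref{lem:mobile}, concerns the points $y$ that can be rotated together with two samples so that the samples stay in $A$. For \emph{every} $A$, these points form a set of volume at most $e^{\poly(1/\eps)}p$. A population confined to this set has only $\poly(1/\eps)$ bits of correlation per point, and a de Finetti argument applies.

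\head{Sources of ideas.} The particle system is a variant of Kac's model with a thermostat \cite{Kac56,BLV14}; compare also the affine-invariant samplers of \cite{GW10}. The four lemmas of Section~\ref{sec:ingredients} are tools for which we claim no novelty, and we credit them where they appear.

\section{Preliminaries}

Put $\lambda:=\gamma/p$ and $\nu:=\lambda|_A$, so that $\SAMP(f)$ draws from $\nu$. Define
\[
\gain(H):=\int_H(2f-1)\,d\lambda,\qquad G:=\sup_H\gain(H).
\]
Then $\reldist(f,\mathrm{LTF})=1-G$. Our algorithm only forms affine combinations of samples, so in the analysis we may take $\gamma=N(0,I_n)$.

We assume $\eps$ is below a small absolute constant, and write $L:=\ln(1/\eps)$. From now on $\poly$ means $\eps^{-O(1)}$, \emph{negligible} means $\eps^{\omega(1)}$, and $c,C$ are positive absolute constants. All Gaussians are nondegenerate. A \emph{quadratic} is a polynomial of degree at most two. For measures, $\|\cdot\|_1$ is the total variation norm and $D(\cdot\|\cdot)$ is relative entropy. We write $\Phi,\varphi$ for the standard normal cdf and density.

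\head{Rotations.} We view a tuple $Y\in(\R^n)^M$ as an $M\times n$ matrix. Let $\cO_M$ be the group of orthogonal $M\times M$ matrices that fix the all-ones vector. For $O\in\cO_M$, the map $Y\mapsto OY$ preserves Lebesgue measure and preserves $\sum_iR(y_i)$ for every quadratic $R$. Hence it preserves $\lambda^{\otimes M}$, and $\Gamma^{\otimes M}$ for every Gaussian $\Gamma$. Let
\[
u(\psi):=\tfrac13\big(1+2\cos\psi,\ 1+2\cos(\psi-\tfrac{2\pi}3),\ 1+2\cos(\psi+\tfrac{2\pi}3)\big),
\]
and let $O_\psi\in\cO_3$ have rows $u(\psi),u(\psi+\frac{2\pi}3),u(\psi-\frac{2\pi}3)$. This is the rotation by angle $\psi$ about $(1,1,1)$. The matrix $O_\pi$ has $-\frac13$ on the diagonal and $\frac23$ elsewhere.

\head{Gaussian analysis.} Let $U_\rho$ be the noise operator of a Gaussian $\Gamma$, and $F^{=j}$ the degree-$j$ Hermite part of $F$. See \cite{OD14} for (a) and (b) below, and \cite{CW01} for (c).

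\begin{fact}\label{fact:gauss}
(a) For $K\ge2$ and $\rho\le K^{-1/2}$ we have $\|U_\rho F\|_K\le\|F\|_2$. Consequently $\E\, e^{c|R|/\|R\|_2}\le2$ for every quadratic $R$.
(b) Halfspaces satisfy $\|U_\rho\one_H-\one_H\|_1=O(\sqrt{1-\rho})$.
(c) Quadratics satisfy $\Gamma(|R|\le s\|R\|_2)\le C\sqrt s$.
\end{fact}

\begin{fact}[Brascamp--Lieb inequalities; {\cite[Section 3.1 and Proposition 9]{BCLM11}}]\label{fact:BL}
Let $u_j\in\R^d$ be unit vectors, let $c_j\ge0$, and put $W=\sum_jc_ju_ju_j^\top$.
\begin{enumerate}
\item[(a)] If $W=I$ and $X\sim\gamma^{\otimes d}$, then $\Pr[\forall j:\ u_j^\top X\in E_j]\le\prod_j\gamma(E_j)^{c_j}$.
\item[(b)] If $W\preceq I$ and $O$ is uniform in $SO(d)$, then $\Pr[\forall j:\ Ou_j\in E_j]\le\prod_j\Pr[Ou_j\in E_j]^{c_j/2}$.
\end{enumerate}
\end{fact}

Call a distribution $\mu$ \emph{tame for} $\Gamma$ if for some $K\le\poly$ we have $\E_\mu|F|\le K\|F\|_{L^K(\Gamma)}$ for all $F$. Tameness is transitive, and it holds whenever $\mu\le e^{\poly}\,\Gamma$.

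\begin{fact}\label{fact:tame}
If Gaussians $\Gamma,\Gamma'$ satisfy $\int\min(\Gamma,\Gamma')\ge1/\poly$, then $\ln(d\Gamma'/d\Gamma)$ has $L^2$ norm at most $\poly$ under both, and each is tame for the other.
\end{fact}
\begin{proof}
Take $\Gamma$ standard and $\Gamma'=\bigotimes_iN(m_i,\sigma_i^2)$. Then
\[
1/\poly\le\int\sqrt{\Gamma\Gamma'}=\prod_i\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)^{1/2}e^{-m_i^2/(4+4\sigma_i^2)}.
\]
So $\sigma_i^{\pm1}$, $\sum_i(\sigma_i-1)^2$ and $\sum_im_i^2$ are at most $\poly$, which gives the norm bounds. By Fact~\ref{fact:gauss}(a), $\E_{\Gamma'}(d\Gamma'/d\Gamma)^{1/K}\le2$ for some $K\le\poly$. H\"older's inequality gives tameness, and the roles of $\Gamma,\Gamma'$ can be exchanged.
\end{proof}

\section{Structural and algorithmic ingredients}\label{sec:ingredients}

\subsection{Structural ingredients}

The first lemma is a stable form of the Kac--Bernstein characterization of Gaussians. It is a classical counterpart of recent dimension-free tests for bosonic Gaussian states \cite{BCWW26,IOPTZ26,YPH26}. Its proof follows a familiar scheme, a local estimate extended along a flow (see e.g.\ \cite{DEFFL}).

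\begin{lemma}\label{lem:KB}
For every density $\mu$ on $\R^n$ there is a Gaussian $\Gamma$ with $\|\mu-\Gamma\|_1\le40\,\|\mu^{\otimes3}-O_\pi\mu^{\otimes3}\|_1^{1/2}$.
\end{lemma}
\begin{proof}
Let $h(\mu):=\|\sqrt{\mu^{\otimes3}}-\sqrt{O_\pi\mu^{\otimes3}}\|_2$, and let $d(\mu)\ge0$ satisfy $1-d^2=\max_\Gamma\langle\sqrt\mu,\sqrt\Gamma\rangle^2$. The maximum is attained, because $\sqrt\Gamma\to0$ weakly as the parameters of $\Gamma$ leave compact sets. The maximizer has $\|\mu-\Gamma\|_1\le2d$, and $h^2\le\|\mu^{\otimes3}-O_\pi\mu^{\otimes3}\|_1$. So it suffices to show that $h\le1/20$ implies $d\le h$.

First suppose $d\le1/10$. Write $\sqrt\mu=(\sqrt{1-d^2}+F)\sqrt\Gamma$, where $F$ has mean zero and norm $d$ in $L^2(\Gamma)$. First-order optimality of $\Gamma$ says that $F^{=1}=F^{=2}=0$. Put $S:=F(x_1)+F(x_2)+F(x_3)$. Then
\[
\langle S,S\circ O_\pi\rangle=3\sum_{j\ge3}\big((-\tfrac13)^j+2(\tfrac23)^j\big)\|F^{=j}\|_2^2\le\tfrac53d^2,
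\]
so $\|S-S\circ O_\pi\|_2^2\ge\frac83d^2$. In the expansion of $(\sqrt{1-d^2}+F)^{\otimes3}$, the terms with two or more factors $F$ have total norm at most $\sqrt3d^2$. Hence $h\ge\sqrt{8/3}\,(1-d^2)d-2\sqrt3d^2\ge d$.

In general, let $\mu_s:=\mu*N(0,sI)$. Adding independent noise commutes with $O_\pi$, so $h(\mu_s)\le h(\mu)\le1/20$ by data processing. Thus $d(\mu_s)$ never lies in $(1/20,1/10]$. It is continuous in $s\ge0$ and tends to $0$ as $s\to\infty$. So $d(\mu)\le1/20$, and the first case applies.
\end{proof}

The second lemma is the usual conditioning proof of finite de Finetti theorems \cite{RT12,BH13,BGK23}.

\begin{lemma}\label{lem:dF}
Let $P$ be an exchangeable distribution on $\Omega^N$ with $D(P\|\sigma^{\otimes N})\le KN$, and let $J+q\le N/2$. Pick $j\in\{0,\dots,J-1\}$ uniformly and draw the first $j$ coordinates from $P$. Let $P^{(q)}$ be the conditional law of the next $q$ coordinates, and $\mu:=P^{(1)}$. Then
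\[
\E\,D(\mu\|\sigma)\le2K,\qquad \E\,D(P^{(q)}\|\mu^{\otimes q})\le Kq^2/J.
\]
If $P\le R/\zeta$ for a distribution $R$, and $R^{(q)}$ is its conditional law given the same $j$ coordinates, then $\E\,D(P^{(q)}\|R^{(q)})\le q\ln(1/\zeta)/J$.
\end{lemma}
\begin{proof}
Let $d_j$ be the expectation of $D(\mu\|\sigma)$ for fixed $j$. By exchangeability and convexity, $d_j$ is nondecreasing. By the chain rule, $\sum_{j<N}d_j\le KN$, so $d_j\le2K$ for $j\le N/2$. For fixed $j$, the second expectation is $\sum_{i<q}(d_{j+i}-d_j)$, and this telescopes when summed over $j$. For the last bound, expand $D(P\|R)\le\ln(1/\zeta)$ by the chain rule; each term is used at most $q$ times.
\end{proof}

\subsection{Algorithmic ingredients}

In this subsection we can sample from an unknown Gaussian $\Gamma$ and query a function $F:\R^n\to[-1,1]$. Formulas are written in coordinates in which $\Gamma$ is standard. The algorithms form only affine combinations, so they do not need these coordinates. Working with gradients of $U_\rho F$ in this implicit way is an idea from \cite{DMN21}.

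\begin{lemma}\label{lem:grad}
Let $g\in\R^n$, $\rho\in[\frac12,1)$, $s=\sqrt{1-\rho^2}$ and $\eta\in(0,1)$. Then $|\nabla U_\rho F|\le1/s$. From $(2/s\eta)^{O(1)}$ samples we can define a function $D_g$, computable with $(2/s\eta)^{O(1)}$ queries, such that the set $\{y:|D_g(y)-\nabla U_\rho F(g)\cdot y|>\eta\}$ has expected $\Gamma$-measure at most $e^{-1/\eta}$.
\end{lemma}
\begin{proof}
Let $F_g(z):=F(\rho g+sz)$. Then $\nabla U_\rho F(g)\cdot y=\frac\rho sF_g^{=1}(y)$, which gives the first claim. Put $K=2/\eta$ and $r=s\eta/(20K)$. By Fact~\ref{fact:gauss}(a),
\[
\|(U_rF_g-U_0F_g)/r-F_g^{=1}\|_K\le rK.
\]
So $\frac{\rho}{sr}(U_rF_g-U_0F_g)$ has error at most $\eta/2$ outside a set of measure $10^{-K}$. We estimate $U_rF_g(y)$, and likewise $U_0F_g$, by averaging $F$ at points
\[
\rho g+sry+s\sqrt{1-r^2}\,(\beta_1z_1+\beta_2z_2),
\]
using samples $z_1,z_2\sim\Gamma$ drawn once and for all. Here $\beta_1^2+\beta_2^2=1$, and $\beta_1+\beta_2$ is chosen to make the combination affine. This is possible because $|1-\rho-sr|\le s\le\sqrt2\,s\sqrt{1-r^2}$. Hoeffding's inequality finishes the proof.
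\end{proof}

\begin{lemma}\label{lem:ERM}
With $\eta^{-O(1)}$ samples and queries, we can estimate $\sup_H\E_\Gamma[F\one_H]$ to within $O(\eta)$ with probability $0.99$.
\end{lemma}
\begin{proof}
Let $\rho=1-\eta^2$ and $\tilde F=U_\rho F$, and call the supremum $\mathrm{opt}$. Any function $\Phi(\text{affine})$ is an average of halfspace indicators, and so is its image under $U_\rho$. Hence $\E[\tilde F\,\Phi(\text{affine})]\le\mathrm{opt}$. We exhibit a small family of such functions that nearly attains $\mathrm{opt}$.

Fix a halfspace $\{w_0\cdot x\ge t\}$ within $O(\eta)$ of optimal, with $|w_0|=1$ and $|t|\le1/\eta$. For $|w|\le\rho$ put $\sigma=\sqrt{1-|w|^2}\ge\eta$ and $J(w)=\E[\tilde F(x)\Phi((w\cdot x-t)/\sigma)]$. By Fact~\ref{fact:gauss}(b), $J(\rho w_0)\ge\mathrm{opt}-O(\eta)$. Gaussian integration by parts gives
\[
\nabla J(w)=\sigma^{-1}\E\big[\nabla\tilde F(x)\,\varphi((w\cdot x-t)/\sigma)\big].
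\]
Let $w$ maximize $J(w)-\eta|w|^2$ over the ball $|w|\le\rho$. Then $J(w)\ge\mathrm{opt}-O(\eta)$, and $\nabla J(w)$ is $w$ times a scalar that is at least $2\eta$. So $w/\sigma=\E_g[\beta(g)\nabla\tilde F(g)]$ with $|\beta|\le\eta^{-3}$. With $r=\eta^{-11}$ samples $g_i$, the empirical average is within $\eta$ of $w/\sigma$ with probability $1-\eta$.

Consider the functions $\Phi(\frac1r\sum_i\beta_i\nabla\tilde F(g_i)\cdot x-t')$, where $|\beta_i|,|t'|\le\eta^{-3}$ lie on a grid of spacing $\eta^2$. One of them has correlation at least $\mathrm{opt}-O(\eta)$ with $\tilde F$, and there are $\eta^{-O(r)}$ of them. So one sample of $\eta^{-O(1)}$ points $x$ estimates all their correlations to within $O(\eta)$. For each $x$ we evaluate the $r$ features to accuracy $\eta^4$ by Lemma~\ref{lem:grad}. We also query $F$ at a $\rho$-correlated copy of $x$, obtained from some $O_\psi$ and two further samples. We output the largest estimate.
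\end{proof}

\section{Generating and verifying candidates: Proof of Theorem~\ref{thm:main}}

A \emph{candidate} is a set $A_1\subseteq A$ and a measurable function $b:\R^n\to\R$, both computable with $\poly$ queries. Write $a_b:=e^{-b^2/2L}$. Let $\eta_0:=\eps^{C_0}$ and $B:=C_0L$, where $C_0$ is an absolute constant fixed in Section~\ref{sec:gen}. When $G\ge\eps$, fix a halfspace $H$ with $\gain(H)\ge G-\eps/100$.

\begin{definition}
A candidate is \emph{$\eta$-good} if there is an affine function $\ell$ with the following properties, where $Z:=\int a_\ell\,d\lambda$ and $\Gamma_\ell$ is the Gaussian $a_\ell\lambda/Z$.
\begin{enumerate}
\item[(G1)] $Z\le1/\eta_0$ and $\int_{A_1}a_\ell\,d\lambda\ge3\eta_0$.
\item[(G2)] $\lambda(H\cap\{|\ell|>B\})\le\eps/100$.
\item[(G3)] $\Gamma_\ell(|b-\ell|>\eta)\le e^{-1/\eta}$ and $\nu(A_1\cap\{|b-\ell|>\eta\})\le\eta$.
\end{enumerate}
\end{definition}

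\begin{proposition}\label{prop:gen}
For every $\eta=1/\poly$ there is a procedure that makes $\poly$ calls and outputs a candidate. If $G\ge\eps$, the candidate is $\eta$-good with probability at least $1/\poly$.
\end{proposition}

\begin{proposition}\label{prop:ver}
There are $\eta=1/\poly$ and a procedure \textsc{Verify} that makes $\poly$ calls and satisfies:
\begin{enumerate}
\item For every $f$ and every candidate, its output is at most $G+\eps$ with probability at least $2/3$.
\item If $G\ge\eps$ and the candidate is $\eta$-good, its output is at least $G-\eps$ with probability at least $2/3$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Generate $\poly$ many candidates. For each, take the median of $O(L)$ runs of \textsc{Verify}. Let $\hat G$ be the maximum of these medians and $0$, and output $1-\hat G$. With probability at least $0.9$, every median is at most $G+\eps$, and if $G\ge\eps$ then some median is at least $G-\eps$. In that case $|\hat G-G|\le\eps$.
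\end{proof}

\section{Finding a slab: Proof of Proposition~\ref{prop:gen}}\label{sec:gen}

Assume $G\ge\eps$ and write $H=\{w\cdot x\ge t\}$ with $|w|=1$. Since $\gain(H)\ge\eps/2$, we have $\lambda(H)\in[\eps/2,2]$ and $\lambda(A\cap H)\ge\lambda(H)/2$.

With probability $1/2$ the procedure outputs $(A,0)$. Let $C_1$ be a large constant. If $t\le\sqrt{C_1L}$ then $1/p\le2/\gamma(H)\le\poly$, so this candidate is good, with $\ell=0$, once $C_0$ is large. Assume from now on that $t>\sqrt{C_1L}$. Put $v:=t(w\cdot x-t)$, and let $x^\perp$ be the component of $x$ orthogonal to $w$. Then
\begin{equation}\label{eq:lambda}
\lambda=\lambda_0\,e^{-v-v^2/2t^2}\,dv\otimes N(0,I_{n-1}),\qquad\lambda(H)\le\lambda_0\le2\lambda(H).
\end{equation}
The constants in the $O(L)$ bounds below do not depend on $C_1$ or $\eta$.

\subsection{Filtering the samples}

Draw $x_1,x_2\sim\nu$ and a uniform angle $\psi$, and set $A_1:=\{y\in A:\ O_\psi(y,x_1,x_2)\in A^3\}$.

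\begin{claim}\label{claim:core}
There is a constant $c_1>0$ such that, with probability $\Omega(\eps^2)$, both $\lambda(A_1)=\Omega(\eps)$ and $\int_{A_1}e^{2c_1|v|}d\lambda=O(\eps^{-2})$.
\end{claim}
\begin{proof}
Let $A_0:=A\cap\{0\le v\le3\}$. By \eqref{eq:lambda}, $\lambda(A_0)\ge\lambda_0/4-\lambda_0e^{-3}\ge\lambda_0/5$. The set $A_0^3$ lies in the rotation-invariant set $\{v_1^2+v_2^2+v_3^2\le27\}$, which has $\lambda^{\otimes3}$-measure $O(\lambda_0^3)$. Averaging over $\psi$ is an orthogonal projection, so Cauchy--Schwarz gives
\[
\E_\psi\,\lambda^{\otimes3}\{X\in A_0^3:\ O_\psi X\in A_0^3\}=\Omega(\lambda_0^3).
\]
Let $\mathcal E$ be the event that $x_1,x_2\in A_0$ and that $\psi$ is at least a small constant away from all multiples of $2\pi/3$. It follows that, with probability $\Omega(\eps^2)$, $\mathcal E$ holds and $\lambda(A_1)=\Omega(\eps)$.

On $\mathcal E$, the coefficient of $y$ in one of the three rotated points is at most $-c$. So if $v(y)\le-s$, that point has $v\ge cs-6$. Since $O_\psi$ preserves $\lambda^{\otimes3}$,
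\[
\E\big[\one_{\mathcal E}\,\lambda(A_1\cap\{v\le-s\})\big]\le3\,\nu(v\ge cs-6)=O(e^{-cs}).
\]
Also $\lambda(v\ge s)=O(e^{-s})$. Hence $\E[\one_{\mathcal E}\int_{A_1}e^{2c_1|v|}d\lambda]=O(1)$ for small $c_1$, and Markov's inequality finishes the proof.
\end{proof}

Assume this outcome. Let $\nu_1$ be $\nu$ conditioned on $A_1$, which we sample by rejection. If a draw takes more than $\eps^{-2}$ attempts we give up and output $(A,0)$. Let $\Gamma_0$ be the Gaussian under which $v\sim N(0,L^2)$ and $x^\perp$ is independent and standard. By \eqref{eq:lambda}, any distribution $\mu$ satisfies
\begin{equation}\label{eq:ent}
\mu\le e^{O(L)}\lambda,\ \ \E_\mu e^{c_1|v|}\le e^{O(L)}\quad\Longrightarrow\quad\E_\mu v^2=O(L^2),\ \ D(\mu\|\Gamma_0)=O(L).
\end{equation}
In particular this applies to $\nu_1$.

\subsection{An auxiliary Gaussian}

Suppose we need $q\le\poly$ Gaussian samples. Draw a tuple from $\nu_1^{\otimes N}$, apply a uniform element of $\cO_N$, and keep the last $q$ points. The law $P$ of the rotated tuple is $\cO_N$-invariant, and $D(P\|\Gamma_0^{\otimes N})=O(LN)$ by convexity.

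Apply Lemma~\ref{lem:dF} with $J=\lfloor N/4\rfloor$ and a large $N\le\poly$. The law $P^{(q)}$ is invariant under $O_\pi$ acting on any three coordinates. By Pinsker's inequality and Lemma~\ref{lem:KB}, with probability at least $1/2$ there is a Gaussian $\Gamma_1$ such that
\[
\|P^{(q)}-\Gamma_1^{\otimes q}\|_1\le0.01\qquad\text{and}\qquad D(\mu\|\Gamma_0)=O(L).
\]
Then $\mu\le e^{O(L)}\Gamma_0$ on a set of $\mu$-measure $1/2$, so $\int\min(\Gamma_0,\Gamma_1)\ge e^{-O(L)}$.

At the cost of a constant factor in the success probability, we may therefore assume exact samples from such a $\Gamma_1$. By Fact~\ref{fact:tame}, $\Gamma_0$ and $\Gamma_1$ are tame for each other. So the quadratic $Q:=\ln(d\lambda/d\Gamma_1)$ and the function $v$ have $L^2(\Gamma_1)$ norm at most some $K\le\poly$ that does not depend on $q$.

\subsection{Estimating a normal direction}

Let $\theta=1/\poly$ be sufficiently small. For a triple $X$, write $g_\psi$ for the first point of $O_\psi X$, and $g:=g_0$. Let $\phi,\phi'$ be independent and uniform in $[\theta,2\theta]$. The procedure will draw $x\sim\nu_1$ and $z_1,z_2\sim\Gamma_1$, and form
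\begin{equation}\label{eq:anchor}
X:=O_{-\phi}(x,z_1,z_2),\qquad\wt:=\one_{A_1}(g_{\phi'})\,\phi'(\phi'-\phi)/\theta^2.
\end{equation}
Thus $g_\phi=x$ and $|\wt|\le2$. All further queries are made at noise level $O(\theta)$ around such points $g$.

Except with negligible probability, every $x$ that we draw has $|v|\le1/(2\eps)$, and every sample from $\Gamma_1$ has $|v|\le K/\eps$. Then all queries have $|v|\le1/\eps$. The same holds for the queries made by Lemma~\ref{lem:grad} at accuracy $\eta'\le1/K$, for all $y$ outside a set of $\Gamma_1$-measure $e^{-1/\eta'}$. So in this subsection we may replace $A_1$ by $A_1\cap\{|v|\le1/\eps\}$. After this replacement $\nu_1\le e^{\poly}\,\Gamma_0$, so $\nu_1$ is tame for $\Gamma_1$.

Work in coordinates where $\Gamma_1$ is standard, and let $F=\one_{A_1}$. Taking expectations over $\phi,\phi'$ and $X=(g,z_1,z_2)$ with $z_1,z_2\sim\Gamma_1$, define
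\[
h(g):=\E\,F(g_\phi),\qquad\omega(g):=\E\Big[F(g_\phi)F(g_{\phi'})\frac{(\phi-\phi')^2}{2\theta^2}\Big],\qquad V(g):=\frac{5h(g)^4}{\omega(g)+\theta^4}\nabla h(g).
\]
We have $h=\E_\phi U_{\rho(\phi)}F$ with $\rho(\phi)=(1+2\cos\phi)/3$, so $|\nabla h|=O(1/\theta)$. The uniform distribution on a subset of $[0,1]$ of measure $s$ has variance at least $s^2/12$. With Jensen's inequality this gives $\omega\ge h^4/12$. Hence $|V|=O(1/\theta)$.

\begin{claim}\label{claim:stein}
Under \eqref{eq:anchor}, $\big|\lambda(A_1)\,\E[\wt\cdot V(g)]-\int\nabla(h^5)\,d\lambda\big|\le\theta K'$, where $K'\le\poly$ does not depend on $\theta$. Moreover, $I:=\int h^5d\lambda\ge e^{-O(L)}$, and the distribution $h^5\lambda/I$ satisfies the hypotheses of \eqref{eq:ent}.
\end{claim}
\begin{proof}
Given $\phi$, the law of $X$ in \eqref{eq:anchor} is $F(g_\phi)e^{Q_\phi}\,\Gamma_1^{\otimes3}/\lambda(A_1)$, where $Q_\psi:=Q(g_\psi)$. Both $Q_\psi$ and $v(g_\psi)$ are trigonometric polynomials of degree at most two in $\psi$. Their coefficients are quadratics in $(x,z_1,z_2)$ with $L^2(\Gamma_1^{\otimes3})$ norm $O(K)$. So, by tameness and Fact~\ref{fact:gauss}(a), the quantity $S:=\max_\psi(|Q_\psi|+|v(g_\psi)|)$ satisfies $\E\, e^{S/K''}\le2$ for some $K''\le\poly$ independent of $\theta$.

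For any nonnegative test function $\chi$ we have $\int\chi h\,d\lambda=\lambda(A_1)\E[\chi(g)e^{Q_0-Q_\phi}]$. Both $|Q_0-Q_\phi|$ and $|v(g)-v(x)|$ are $O(\theta S)$. With Claim~\ref{claim:core} and Cauchy--Schwarz, this gives
\[
\Omega(\eps)\le\int h\,d\lambda\le O(1),\qquad\int e^{c_1|v|}h\,d\lambda\le e^{O(L)}.
\]
So half of $h\lambda$ lies in a slab $\{|v|\le O(L)\}$, which has $\lambda$-measure $e^{O(L)}$. H\"older's inequality gives $I\ge e^{-O(L)}$, and the second statement follows because $h\le1$.

For the first statement, write
\[
\lambda(A_1)\,\E[\wt\cdot V(g)]=\E_{X\sim\Gamma_1^{\otimes3}}\Big[F(g_\phi)F(g_{\phi'})\frac{\phi'(\phi'-\phi)}{\theta^2}\,e^{Q_\phi}\,V(g)\Big].
\]
Replace $e^{Q_\phi}$ by its Taylor approximation $e^{Q_0}(1+\phi Q_0')$. The remainder is $O(\theta^2(1+S)^2e^{O(\theta S)})\cdot e^{Q_\phi}$, so the expression changes by $O(\theta K''^2)$. The term containing $Q_0'$ vanishes, because $\phi\phi'(\phi'-\phi)$ is antisymmetric in $\phi,\phi'$. Symmetrizing the other term gives $\int\omega V\,d\lambda$. Finally,
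\[
|\omega V-\nabla(h^5)|\le5\min(12\theta^4,h^4)\,|\nabla h|=O(\theta^2h),
\]
and $\int h\,d\lambda=O(1)$.
\end{proof}

Draw $r=\theta^{-5}$ independent copies $(g_i,\wt_i)$ from \eqref{eq:anchor}, and fresh angles $\phi_i\in[\theta,2\theta]$. Estimate $h(g_i)$ and $\omega(g_i)$ to within $\theta^{11}$ by sampling. Let $\beta_i$ be the resulting estimate of $5\,\wt_i\,h(g_i)^4/(\omega(g_i)+\theta^4)$, and define
\[
\ell_0(y):=\frac1r\sum_i\beta_i\,\nabla U_{\rho(\phi_i)}F(g_i)\cdot y.
\]
With probability $0.9$, the coefficient vector of $\ell_0$ is within $\theta$ of $\E[\wt\cdot V(g)]$.

Return to the original coordinates. Integration by parts shows that $\int\partial_e(h^5)\,d\lambda=I\,\bar x\cdot e$ for every direction $e$, where $\bar x$ is the mean of $h^5\lambda/I$. So, by Claim~\ref{claim:stein} and tameness, $\lambda(A_1)\ell_0/I$ is within $1/10$ in $L^2(\Gamma_0)$ of $\bar x\cdot x$ plus a constant.

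By \eqref{eq:ent}, $|\bar x^\perp|^2=O(L)$, since this is at most twice the relative entropy to $\Gamma_0$. The coefficient of $v$ in $\bar x\cdot x$ is $1\pm O(L)/t^2$, which lies in $[0.9,1.1]$ if $C_1$ is large. Also $\ell_0$ has $L^2(\Gamma_0)$ norm at most $\poly$. We now multiply $\ell_0$ by a random power of two and add a random integer, both from a range of size $\poly$. With probability $1/\poly$ the result is
\[
\ell=\beta\,(v+\xi\cdot x^\perp)+\beta',\qquad\beta\in[\tfrac12,2],\quad|\beta'|\le1,\quad|\xi|^2=O(L).
\]
Let $b$ be defined like $\ell$, with each gradient feature replaced by its estimate from Lemma~\ref{lem:grad} at accuracy $\eta'$. The procedure outputs $(A_1,b)$.

\head{The candidate is good.} By \eqref{eq:lambda},
\[
Z\le4e^{|\xi|^2/2}\int_\R e^{-s}e^{-(\beta s+\beta')^2/2L}\,ds=e^{O(L)}.
\]
Since $D(\nu_1\|\Gamma_0)=O(L)$, we have $\E_{\nu_1}|\xi\cdot x^\perp|\le O(L)+\ln\E_{\Gamma_0}e^{|\xi\cdot x^\perp|}=O(L)$. So $\E_{\nu_1}|\ell|=O(L)$, and $\int_{A_1}a_\ell\,d\lambda\ge e^{-O(L)}$. Again by \eqref{eq:lambda}, $\int_He^{|\ell|/4}d\lambda\le e^{O(L)}$. These bounds give (G1) and (G2) for a large enough constant $C_0$.

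On the set $\{0\le v\le1,\ |\xi\cdot x^\perp|\le2|\xi|\}$ we have $\Gamma_\ell\ge e^{-O(L)}\Gamma_0$. So $\Gamma_\ell$ is tame for $\Gamma_0$ by Fact~\ref{fact:tame}, and hence for $\Gamma_1$. With probability $0.9$, $|b-\ell|\le\eta'\cdot\poly$ outside a set of $\Gamma_1$-measure $e^{-1/\eta'}\cdot\poly$, where these $\poly$ factors do not depend on $\eta'$. Tameness of $\Gamma_\ell$ and $\nu_1$ gives (G3) for small enough $\eta'=1/\poly$, since truncating $A_1$ removed only negligible $\nu$-mass. \qed

\section{Verifying a candidate: Proof of Proposition~\ref{prop:ver}}

Fix an arbitrary candidate $(A_1,b)$, and put
\[
\alpha:=\int_{A_1}a_b\,d\lambda,\qquad\Lambda:=a_b\lambda/\alpha,\qquad\nu_b:=\Lambda|_{A_1}.
\]
\textsc{Verify} first checks that $\alpha\ge\eta_0$, and we assume this until Section~\ref{sec:final}. Then $\nu_b$ is a distribution that we can sample by rejection. Call $\Gamma$ \emph{$\delta$-balanced} if $\|\one_{A_1}\Gamma-\Gamma(A_1)\nu_b\|_1\le\delta$. Let $\eta_1:=\eta_0^2/50$.

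\subsection{The particle system}

The sampler has parameters $m,T,q,k$, and we put $M^*:=10m/\eta_0^2$. We split a tuple into consecutive \emph{blocks}. All have size $k$, except for a final block whose size lies in $[k,2k)$. The sampler is given a set $\cG_{k'}\subseteq(\R^n)^{k'}$ for each $k'\in[k,2k)$. For a tuple $Y$ write $a_b(Y):=\prod_ia_b(y_i)$.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1:} \textsc{Sample}
\begin{enumerate}
\item Let $Y$ be empty. Pick $t\in\{1,\dots,T\}$ uniformly, and repeat $t$ times:
\begin{enumerate}
\item \emph{Refresh.} Delete all points of $Y$ that lie in $A_1$, add $\mathrm{Poisson}(m)$ independent points from $\nu_b$, and shuffle.
\item \emph{Rotate.} Abort unless the size $M$ of $Y$ lies in $[m/2,M^*]$. Draw $O\in\cO_M$ uniformly. With probability $\min\{1,a_b(OY)/a_b(Y)\}$ replace $Y$ by $OY$; otherwise abort.
\end{enumerate}
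\item Abort unless every block of $Y$ lies in the corresponding set $\cG_{k'}$.
\item Output the first point of each of the last $q$ non-final blocks.
\end{enumerate}
\end{minipage}}\end{center}

\begin{lemma}\label{lem:eq}
Let $K\ge1$, $q\ge3$ and $1/\delta\ge\eta_0^{-3}$ be at most $\poly$. There are $m,T\le\poly$ such that the following holds for every $k\le1/\eps$. Suppose $\Lambda^{\otimes k'}(\cG_{k'})\le e^K$ for all $k'$. Then the law of the output, which is a sub-probability measure, is within $\delta$ of a sub-probability mixture of measures $\Gamma^{\otimes q}$ with $\Gamma$ a $\delta$-balanced Gaussian. If $k=1$, we may also require $\Gamma(A_1)\ge\eta_1$.
\end{lemma}
\begin{proof}
\emph{Densities.} Let $\sM:=\sum_Me^{-m}\frac{m^M}{M!}\Lambda^{\otimes M}$, a finite measure on tuples of all sizes. Let $\rho_t^-$ and $\rho_t$ be the densities with respect to $\sM$ of the surviving process, after the $t$-th refresh and the $t$-th rotation respectively. Then $\rho_1^-$ is the indicator that all points lie in $A_1$. Under $\sM$, the points in $A_1$ form an independent Poisson process of intensity $m\nu_b$. So $\rho_{t+1}^-=\sR\rho_t$, where $\sR$ is conditional expectation given the points outside $A_1$. For admissible sizes,
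\[
\rho_t(Y)=\E_O\big[\min\{1,a_b(OY)/a_b(Y)\}\,\rho_t^-(OY)\big].
\]
This is a sub-Markov operator that is self-adjoint in $L^2(\sM)$. In particular all these densities are at most $1$.

\emph{Near-invariance under refreshing.} Let $\cA$ be the set of tuples of admissible size that pass Step 2. Then $\sM(\cA)\le1/\beta$ for $\beta:=e^{-KM^*}$. The function $\Psi(x):=x\ln(1+x/\beta)$ is nonnegative, vanishes at $0$, and has $\Psi''(x)\ge1/(x+\beta)$. By Jensen's inequality, neither kind of step increases $\int\Psi(\rho)\,d\sM$, which starts at $\ln(1+1/\beta)\le2KM^*$. The refresh that follows round $t$ decreases it by
\[
\Delta_t\ge\frac12\int\frac{(\rho_t-\sR\rho_t)^2}{\rho_t+\sR\rho_t+\beta}\,d\sM.
\]
By Cauchy--Schwarz, $\int_\cA|\rho_t-\sR\rho_t|\,d\sM\le\sqrt{6\Delta_t}$. The average of this over $t$ is at most $\sqrt{12KM^*/T}$, which is below $\delta/10$ for large $T$.

We may therefore replace the final density $\one_\cA\rho_t$ by $\one_\cA\min(\rho_t,\sR\rho_t)$. We also restrict to tuples with at least $m/2$ points in $A_1$. This loses negligible mass, since that count is $\mathrm{Poisson}(m)$ after a refresh.

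\emph{Conditioning.} Fix $t$ and the size $M$, and let $\zeta$ be the mass of the corresponding piece. Discarding the pieces with $\zeta<\delta/(10M^*)$ loses at most $\delta/10$. Let $P$ be the normalized law of the $N$ non-final blocks in a remaining piece. It is exchangeable, and it has three further properties.
\begin{enumerate}
\item $P\le\zeta^{-1}e^{K(N+1)}\sigma^{\otimes N}$, where $\sigma$ is $\Lambda^{\otimes k}$ conditioned on $\cG_k$. So $D(P\|\sigma^{\otimes N})\le3KN$.
\item $P\le R_1/\zeta$, where $R_1$ is the law of these blocks when a uniform rotation is applied, with no abort, to $\rho_t^-\sM$ conditioned on size $M$.
\item $P\le R_2/\zeta$, where $R_2$ is their law under $(\sR\rho_t)\sM$ conditioned on size $M$.
\end{enumerate}
Apply Lemma~\ref{lem:dF} with $J=\lfloor m/8k\rfloor$, and keep only the first point of each of the $q$ blocks. Denote the resulting laws by bars. Take $m$ large. By Pinsker's inequality, except with probability $\delta/10$, the laws $\bar P^{(q)}$, $\bar\mu^{\otimes q}$, $\bar R_1^{(q)}$ and $\bar R_2^{(q)}$ are within $(\delta/1000q)^2$ of one another.

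The law $\bar R_1^{(q)}$ is exactly invariant under $O_\pi$ on three coordinates. So Lemma~\ref{lem:KB} gives a Gaussian $\Gamma$ with $\|\bar\mu-\Gamma\|_1\le\delta/(10q)$. The law $\bar R_2^{(1)}$ is exactly $0$-balanced, so $\Gamma$ is $\delta$-balanced. By exchangeability, $\bar P^{(q)}$ is the conditional law of the output. This proves the main statement.

If $k=1$, then at least $m/4$ of the unconditioned coordinates lie in $A_1$. So $\bar\mu(A_1)\ge m/(4M^*)=\eta_0^2/40$, and $\Gamma(A_1)\ge\eta_1$.
\end{proof}

Balance constrains $\Gamma$ only on $A_1$. Because log-densities of Gaussians are quadratics, this determines $\Gamma$ everywhere.

\begin{lemma}\label{lem:flat}
Let $\delta=1/\poly$ be at most $c\eps\eta_1^3$. Suppose $\Gamma$ is a $\delta$-balanced Gaussian with $\Gamma(A_1)\ge\eta_1$, and $\ell$ is affine with $\|(b-\ell)\one_{|b|<1/\eps}\|_{L^2(\Gamma)}\le\delta$. Put $Z':=\alpha/\Gamma(A_1)$. Then
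\[
\|\Gamma-a_\ell\lambda/Z'\|_1=O(\delta/\eps\eta_1^3).
\]
\end{lemma}
\begin{proof}
Let $r:=a_b\,d\lambda/(Z'd\Gamma)$. Balance says that $\int_{A_1}|r-1|\,d\Gamma\le\delta$. Also $\nu_b(|b|\ge1/\eps)\le e^{-1/(2L\eps^2)}/\alpha$ is negligible. By Markov's inequality, there is a set of $\Gamma$-measure at least $\eta_1/2$ on which $|b|<1/\eps$ and $|r-1|,|b-\ell|\le10\delta/\eta_1$. On this set the quadratic $R:=\ln(a_\ell\,d\lambda/(Z'd\Gamma))$ has absolute value $O(\delta/\eps\eta_1)$. By Fact~\ref{fact:gauss}(c), $\|R\|_2=O(\delta/\eps\eta_1^3)$. By Fact~\ref{fact:gauss}(a), $\E_\Gamma|e^R-1|=O(\|R\|_2)$.
\end{proof}

\subsection{The main technical lemma}

We now construct the set from which the $\cG_{k'}$ are built.

\begin{lemma}\label{lem:mobile}
From $\poly$ samples we can define a random set $\cN\subseteq\R^n$, with membership decidable by $\poly$ queries, such that:
\begin{enumerate}
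\item[(a)] $\E\,\lambda(\cN)\le e^{\poly}$ for every $f$.
\item[(b)] $\E\,\Gamma_\ell(\R^n\setminus\cN)\le2\eps$ for every affine $\ell$ that satisfies (G1).
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta:=(\eps\eta_0^4)^3/12$. A \emph{trial} consists of $x_1,x_2\sim\nu$ and three independent uniform angles in $[0,1]$, sorted as $\psi_1<\psi_2<\psi_3$. Put $\phi^+=\psi_3-\psi_2$ and $\phi^-=\psi_1-\psi_2$. A point $y$ \emph{passes} if $|\phi^\pm|\ge\vartheta$ and the last two points of both $O_{\phi^+}(y,x_1,x_2)$ and $O_{\phi^-}(y,x_1,x_2)$ lie in $A$. Let $\kappa(y)$ be the probability that $y$ passes.

Let $\tau:=c\vartheta^2$ for a small constant $c$, and put $j:=\lceil2/\tau\rceil$ and $r:=\lceil2j/(\eps\eta_0^2\vartheta)\rceil$. Fix $r$ independent trials, and let $\cN$ be the set of points that pass at least $j$ of them.

\emph{Proof of (a).} Fix angles with $|\phi^\pm|\ge\vartheta$, and let $e_0,e_1,e_2$ be the standard basis of $\R^3$. The four queried points have coefficient vectors
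\[
u_1=u(\tfrac{2\pi}3+\phi^-),\quad u_2=u(-\tfrac{2\pi}3+\phi^+),\quad u_3=u(\tfrac{2\pi}3+\phi^+),\quad u_4=u(-\tfrac{2\pi}3+\phi^-).
\]
The $e_0$-coordinates of $u_1,u_2$ are $\Omega(\vartheta)$, and those of $u_3,u_4$ are $-\Omega(\vartheta)$. The difference of the last two coordinates of $u(\psi)$ has the sign of $\sin\psi$. So there are convex combinations
\[
u^+=\big(s,\tfrac{1-s}2,\tfrac{1-s}2\big)\ \text{ of }u_1,u_2,\qquad u^-=\big(-s',\tfrac{1+s'}2,\tfrac{1+s'}2\big)\ \text{ of }u_3,u_4,
\]
with $s,s'=\Omega(\vartheta)$ and $s<1$. They satisfy $(1+s')u^+-(1-s)u^-=(s+s')e_0$. Thus $e_0=\sum_i\beta_iu_i$, where $|\beta_i|=O(1/\vartheta)$ and $\beta_i$ has the sign of $u_i\cdot e_0$.

Set $c_i:=\tau\beta_i/(u_i\cdot e_0)\ge0$ and $W:=\sum_ic_iu_iu_i^\top$. Then $\sum_ic_i\le1$ and $We_0=\tau e_0$. Each $u_i$ has norm one and coordinate sum one, so the off-diagonal entries of $W$ sum to zero. Since $We_0=\tau e_0$, they all vanish. Hence
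\[
I=\sum_{i=1}^4c_iu_iu_i^\top+(1-\tau)e_0e_0^\top+(1-W_{11})e_1e_1^\top+(1-W_{22})e_2e_2^\top,
\]
with nonnegative weights that sum to $3$.

Apply Fact~\ref{fact:BL}(a), using an arbitrary set $E$ for $e_0$ and the set $A$ for the other six vectors. The bound is $\gamma(E)^{1-\tau}p^{2+\tau}$. Dividing by $p^3$ and averaging over the angles gives
\[
\int_E\kappa\,d\lambda\le\lambda(E)^{1-\tau}.
\]
Taking $E=\{\kappa\ge z\}$ yields $\lambda(\kappa\ge z)\le z^{-1/\tau}$ for all $z>0$. So $\int\kappa^j\,d\lambda\le2$, and $\E\,\lambda(\cN)\le\binom rj\int\kappa^j\,d\lambda\le2r^j$.

\emph{Proof of (b).} By (G1), $\nu\ge\eta_0\one_A\Gamma_\ell$ and $\Gamma_\ell(A)\ge\eta_0^2$. Suppose that $E:=\{\kappa<\eta_0^2\vartheta\}$ has $\Gamma_\ell(E)\ge\eps$. Let $X\sim\Gamma_\ell^{\otimes3}$. By Jensen's inequality, all three triples $O_{\psi_i}X$ lie in $E\times A\times A$ with probability at least $(\eps\eta_0^4)^3=12\vartheta$. Two of the angles are within $\vartheta$ of each other with probability at most $6\vartheta$. The triple $O_{\psi_2}X$ has law $\Gamma_\ell^{\otimes3}$ and is independent of the angles. Viewing it as $(y,x_1,x_2)$ gives $\int_E\kappa\,d\Gamma_\ell\ge6\eta_0^2\vartheta$, a contradiction. So $\Gamma_\ell(E)<\eps$. By Chebyshev's inequality, each point outside $E$ lies in $\cN$ with probability at least $1-\eps$.
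\end{proof}

The set $\cN$ will miss some points of a large population, so we give each block several chances. Let $r$ be a constant, and let $k$ be a constant that is large in terms of $r$. For each $k'\in[k,2k)$, fix $V_1,\dots,V_r\in\cO_{k'}$ such that rows of different matrices have inner product at most $1/(4r)$ in absolute value. Uniformly random matrices have this property with high probability. Define
\begin{equation}\label{eq:G}
\cG_{k'}:=\{Y:\ V_iY\in\cN^{k'}\text{ for some }i\le r\},\qquad\text{so that}\qquad\Lambda^{\otimes k'}(\cG_{k'})\le r\,(\lambda(\cN)/\alpha)^{k'}.
\end{equation}

\subsection{The verifier and its analysis}\label{sec:final}

Let $\chi_1(s)$ equal $1$ for $|s|\le B$ and decrease linearly to $0$ at $|s|=B+1$. Define $\chi_2$ in the same way with $3B+3$ in place of $B$. Put
\[
\Xi(y,s):=(2f(y)-1)\chi_1(s)-2(\chi_2(s)-\chi_1(s)),\qquad F(y):=\Xi(y,b(y))\,e^{b(y)^2/2L}.
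\]
The function $s\mapsto\Xi(y,s)e^{s^2/2L}$ is bounded by $\poly$, is $\poly$-Lipschitz, and vanishes for $|s|\ge3B+4$. Let $\bar b$ be $b$ clipped to $[-1/\eps,1/\eps]$. Clipping $b$ does not change $F$.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 2:} \textsc{Verify}$(A_1,b)$. To \emph{reject} is to output $0$. Every estimate has accuracy $\delta_1^2/10$ and confidence $0.99$.
\begin{enumerate}
\item Estimate $\alpha=\E_\nu[\one_{A_1}a_b]$, and reject if the estimate is below $2\eta_0$.
\item Build $\cN$, and run \textsc{Sample} with the sets \eqref{eq:G}. Reject if it aborts, or if a draw from $\nu_b$ takes more than $1/(\eps\eta_0)$ attempts. Below, treat its $q$ outputs as samples from a Gaussian $\Gamma$.
\item Estimate $\Gamma(A_1)$, and reject if the estimate is below $\eta_0^2$.
\item Estimate $\mathsf{lin}:=\E\big(\bar b(\sum_iu_iy_i)-\sum_iu_i\bar b(y_i)\big)^2$, where $u=(-\frac13,\frac23,\frac23)$ and $y_i\sim\Gamma$. Reject if the estimate exceeds $\delta_1^2/2$.
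\item Estimate $\sup_{H'}\E_\Gamma[F\one_{H'}]$ over halfspaces $H'$ by Lemma~\ref{lem:ERM}. Output this estimate times the estimated value of $\alpha/\Gamma(A_1)$.
\end{enumerate}
\end{minipage}}\end{center}

\head{Parameters.} We choose them in the following order.
\begin{itemize}
\item $\delta_1=1/\poly$ is small enough for Claim~\ref{claim:val} below, and $q\le\poly$ is large enough for Steps 3--5.
\item $\delta:=\delta_1\eps^3\eta_1^3/q$.
\item $K\le\poly$ is $1/\eps$ times an upper bound on $\ln(100\,\E\lambda(\cN)/\eta_0)$, as given by Lemma~\ref{lem:mobile}(a).
\item $m\ge\eta_0^{-3}$ and $T$ are given by Lemma~\ref{lem:eq}. They do not depend on $k$.
\item The constant $r$ satisfies $\eps^{r/8}M^*\le\eps$, and $k$ is a constant as above.
\item $\eta=1/\poly$ is much smaller than all previous error parameters and than $(TM^*)^{-3}$.
\end{itemize}

For an affine $\ell$, define $\val_\ell(H'):=\int_{H'}\Xi(y,\ell(y))\,d\lambda(y)$.

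\begin{claim}\label{claim:val}
(a) Suppose that $\alpha\ge\eta_0$, that $\Gamma$ is $\delta_1$-balanced with $\Gamma(A_1)\ge\eta_1$, and that $\|\bar b-\ell\|_{L^2(\Gamma)}\le\delta_1$. If all estimates are accurate, Step 5 outputs a number within $\eps/2$ of $\sup_{H'}\val_\ell(H')$.

(b) $\val_\ell(H')\le G$ for every affine $\ell$ and every halfspace $H'$.
\end{claim}
\begin{proof}
(a) Replacing $b$ by $\ell$ changes $F$ by at most $\delta_1\cdot\poly$ in $L^1(\Gamma)$. By Lemma~\ref{lem:flat}, $|Z'\E_\Gamma[F\one_{H'}]-\val_\ell(H')|\le\delta_1\cdot\poly$ for all $H'$, where $Z'\le1/\eta_1$. These $\poly$ factors do not depend on $\delta_1$.

(b) Since $G\ge0$, we may assume $\val_\ell(H')>0$. Let $m_j$ be the $\lambda$-measure of the part of $H'$ where $\ell/(B+1)\in[2j-1,2j+1)$. By Pr\'ekopa's theorem that marginals of log-concave measures are log-concave \cite{Pre73}, the sequence $(m_j)$ is log-concave with no internal zeros. Put $e:=\int_{H'}(\chi_2-\chi_1)(\ell)\,d\lambda$, so that $e\ge m_1+m_{-1}$. Positivity of $\val_\ell(H')$ gives $m_0>2e$. Log-concavity then gives $m_{\pm j}\le2^{1-j}m_{\pm1}$ for $j\ge1$, so $\sum_{|j|\ge2}m_j\le e$. Hence $\int_{H'}(1-\chi_1(\ell))\,d\lambda\le2e$, and $\val_\ell(H')\le\gain(H')\le G$.
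\end{proof}

\begin{claim}[Soundness]
For every $f$ and every candidate, the output is at most $G+\eps$ with probability at least $2/3$.
\end{claim}
\begin{proof}
If $\alpha<\eta_0$, Step 1 rejects with probability $0.99$. Otherwise, by Lemma~\ref{lem:mobile}(a) and \eqref{eq:G}, the hypothesis of Lemma~\ref{lem:eq} holds with probability $0.99$. Up to a further error $\delta$, either Step 2 rejects, or its outputs are independent samples from a $\delta$-balanced Gaussian $\Gamma$.

Suppose that all estimates are accurate and Steps 3 and 4 pass. Then $\Gamma(A_1)\ge\eta_1$. Expanding $\bar b$ in Hermite polynomials for $\Gamma$ gives
\[
0.6\,\delta_1^2\ge\mathsf{lin}=\sum_{j\ge2}2\Big(1-\sum_iu_i^{j+1}\Big)\|\bar b^{=j}\|_2^2\ge\frac89\sum_{j\ge2}\|\bar b^{=j}\|_2^2.
\]
So $\bar b$ is within $\delta_1$ of an affine function in $L^2(\Gamma)$. By Claim~\ref{claim:val}, the output is at most $G+\eps/2$.
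\end{proof}

\begin{claim}[Completeness]
If $G\ge\eps$ and the candidate is $\eta$-good, the output is at least $G-\eps$ with probability at least $2/3$.
\end{claim}
\begin{proof}
Let $\ell$ witness goodness. By (G1) and (G3), $\alpha\ge3\eta_0-2\eta$ and $\|\nu_b-\nu_\ell\|_1=O(\eta/\eta_0)$. Under $\Gamma_\ell$, the variable $\ell$ is normal with variance at most $L$. By (G1), it has absolute value $O(L)$ with probability at least $\eta_0^2$, so its mean is $O(L)$.

\emph{The ideal process.} Run Step 1 of \textsc{Sample} with $\ell$ in place of $b$. Rotations preserve $\sum_i\ell(y_i)^2$, so they are always accepted. Here $\Lambda(\R^n)\le\eta_0^{-2}$, and every visited tuple has law at most $\sM$. So the size exceeds $M^*$ with probability at most $\sum_{M>M^*}(m/\eta_0^2)^M/M!$ per round, which is negligible. Sizes below $m/2$ also have negligible probability.

Apply Lemma~\ref{lem:eq} with $k=1$ and $\cG_1=\R^n$, and then Lemma~\ref{lem:flat} with $b=\ell$. Every Gaussian in the mixture is within $O(\delta/\eps\eta_1^3)$ of $\Gamma_\ell$. Given its size, the final tuple is exchangeable. So the joint law of any $q$ of its points is within $\eps$ of $\Gamma_\ell^{\otimes q}$.

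\emph{The block test.} Let $Y$ be the ideal tuple just before the last rotation $O$. Let $\beta$ be the probability, over $O$ alone, that the first point of $OY$ is outside $\cN$. By Lemma~\ref{lem:mobile}(b), $\E\beta\le3\eps$, so $\beta\le\sqrt\eps$ with probability $1-o(1)$.

A block fails only if, for some choice of one row from each $V_i$, all $r$ resulting points are outside $\cN$. Pad these rows with zeros to get vectors $u_1,\dots,u_r\in\R^M$. Let $\bar u_i$ be the normalized projection of $u_i$ orthogonal to the all-ones vector. The $i$-th point $u_i^\top OY$ is a function of $O^\top\bar u_i$, and it is outside $\cN$ with probability $\beta$. The $\bar u_i$ have pairwise inner products at most $1/r$ in absolute value, so $\sum_i\frac12\bar u_i\bar u_i^\top\preceq I$. As $r<M-1$, the vectors $O^\top\bar u_i$ have the same joint law as under a uniform element of $SO(M-1)$. By Fact~\ref{fact:BL}(b), a block fails with probability at most $(2k)^r\beta^{r/4}$. By the choice of $r$, all blocks pass with probability $1-o(1)$.

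\emph{The real process.} The ideal process ever visits a given set $E\subseteq\R^n$, with a tuple of admissible size, with probability at most $2TM^*e^{m/\eta_0^2}\,\Gamma_\ell(E)$. By (G3) and Gaussian tails, with probability $1-o(1)$ all visited points have $|b-\ell|\le\eta$ and $|\ell|\le m$. On such points, the real process aborts a rotation with probability $O(M^*m\eta)$. Its fresh points can be coupled with the ideal ones, with error $O(\eta/\eta_0)$ each. So the two processes agree with probability $1-o(1)$, and we may take $\Gamma=\Gamma_\ell$ in Steps 3--5.

\emph{The final steps.} We have $\Gamma_\ell(A_1)\ge3\eta_0^2$ and $\|\bar b-\ell\|_{L^2(\Gamma_\ell)}\le2\eta$, and $\Gamma_\ell$ is $O(\eta/\eta_0)$-balanced. So if the estimates are accurate, no step rejects and Claim~\ref{claim:val}(a) applies. By (G2),
\[
\val_\ell(H)\ge\gain(H)-3\lambda(H\cap\{|\ell|>B\})\ge G-\eps/25.
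\]
The output is therefore at least $G-\eps$.
\end{proof}

\head{Complexity analysis.} \textsc{Sample} handles $O(TM^*)$ points. Each evaluation of $A_1$, $b$ or $\cN$, and each draw from $\nu_b$, costs $\poly$ calls. Steps 1 and 3--5 of \textsc{Verify} make $\poly$ further evaluations. No parameter depends on $n$, $p$ or $\gamma$. This proves Proposition~\ref{prop:ver}, and with it Theorem~\ref{thm:main}. \qed

\end{document}
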